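# A Short Proof of the I/O Complexity of Attention Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Transformer moves large amounts of data between a small cache and a large memory. Li, Liang, Shi, Song, Yue and Zhang determined how much movement the attention backward pass needs under standard matrix multiplication. For sequence length $n$, head dimension $d$ and cache size $M$, their answer is $\Theta(\min\{(n^2d^2+nd^3)/M,\ (n^2d+nd^2)/\sqrt M\})$. We give a short, self-contained proof. The lower bound comes from one inequality about a single query row, which treats all cache sizes and both products in the score matrix together. It needs no graph partition theorem, no reduction and no earlier lower bound for matrix multiplication. The upper bound needs one tiling lemma and one streaming loop. The proof also determines the complexity when the cache is so large that reading the input dominates.

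## 1 Introduction

Large language models rely on attention, whose running time on long inputs depends heavily on the traffic between cache and memory. FlashAttention [DFE+22] reduces this traffic by recomputing attention scores instead of storing them. Saha and Ye [SY24] found the optimal I/O complexity of the forward pass. Li et al. [LLS+24] did the same for the backward pass, with the weight matrices included in the computation.

The answer is one formula, but its proof has several separate parts. The large cache lower bound combines the partition theorem of Hong and Kung [HK81] with a counting lemma from [SY24]. The small cache lower bound passes through a reduction to the matrix multiplication theorem of [HK81]. The two algorithms have six phases in total, analyzed in twelve lemmas. We therefore ask:

> *Can one elementary count explain the cost of the backward pass at every cache size?*

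We show that it can, if the count is made one query row at a time.

### 1.1 Our Contributions

Throughout the paper, let

$$
b:=\max\Big\{\frac Md,\ \sqrt M\Big\},\qquad
F:=\frac{n^2d+nd^2}{b}=\min\Big\{\frac{n^2d^2+nd^3}{M},\ \frac{n^2d+nd^2}{\sqrt M}\Big\}.
$$

**Theorem 1.1 (Main result).** *For all $n,d\ge1$ and $M\ge3$, computing the attention backward gradient with standard matrix multiplication has I/O complexity $\Theta(F+nd+d^2)$. In particular, the complexity is $\Theta(F)$ exactly when $M=O(n\cdot\min\{n,d\})$.*

The bound $\Theta(F)$ is Theorem 1.1 of [LLS+24]. It is printed there without a range, but that paper assumes $n\ge d$ in its Table 1 and $M\le nd$ in its formal large cache upper bound. Our range includes all these parameters. Outside our range, $F$ is asymptotically smaller than the input, so no algorithm attains it. Thus we prove their lower bound for all parameters and their upper bound wherever it holds. The condition $M\ge3$ only makes room for one binary operation.

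| Part | Ingredients in [LLS+24] | Ingredients here |
|---|---|---|
| Small cache upper bound | Four phases, eight lemmas | Lemma A.1 |
| Large cache upper bound | Two phases, four lemmas | Lemma A.1 and one loop |
| Large cache lower bound | Partition theorem of [HK81], counting lemma of [SY24] | Lemmas C.1 and C.2 |
| Small cache lower bound | Matrix multiplication theorem of [HK81], a reduction | The same two lemmas |

*Table 1: The two proofs. Everything in the last column is proved in this paper.*

The proof has three further features.

- The lower bound is explicit. It is $F/9$ for every $n,d,M$, with no additive loss.
- The matrix $A_1X$ is treated as an intermediate result, which an algorithm may recompute in cache and never store.
- Neither algorithm needs data saved by the forward pass.

## 2 Related Work

**I/O Lower Bounds.** Cutting an execution into segments of $M$ transfers is due to Hong and Kung [HK81]. Their matrix multiplication proof also separates rows with many available entries from rows with few, and we borrow that idea. Irony, Toledo and Tiskin [ITT04] and Ballard et al. [BDHS11] work directly with segments and apply the Loomis–Whitney inequality. Our boundary nodes follow their way of accounting for operands. For chains of products, [BDHS11] handles values that are created and discarded in cache by imposing extra transfers. Our row count does not need this step.

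**Lower Bounds for Attention.** Saha and Ye [SY24, Lemma 3.3] observed that a summation tree evaluated within one part of a partition needs a full row and a full column of operands. Lemma C.1 is a segment version of their observation. It is adapted to pebbling with partial computations in [PSY25], and their bound is applied to second derivatives in [GCL26].

The shortest related proof we know is by Bentley et al. [BCCG26, Theorem 3.3], who count completed dot products in each segment and already avoid partitions. They assume $M=\Omega(d^2)$ and take queries and keys as inputs. To reach Theorem 1.1 along that route, one still needs a small cache lower bound and a treatment of $A_1X$. Our new step is Lemma C.2, which does all three jobs in one count.

**I/O-Efficient Attention.** Square tiling is classical, and both [SY24] and [LLS+24] use it for small caches. Keeping queries in cache, streaming the keys and recomputing the scores comes from FlashAttention [DFE+22, Dao23]. Our upper bounds use these ideas, and only their organization and analysis are simplified.

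## 3 Preliminary

### 3.1 Key Concept of Attention

**Definition 3.1 (Attention backward gradient, [LLS+24]).** The inputs are $A_1,A_2,A_3,\mathrm dO\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$. The output $g\in\mathbb R^{d\times d}$ is given by

$$
S=A_1X,\qquad h=A_3Y,\qquad Z=SA_2^\top,\qquad q=\mathrm dO\,h^\top, \tag{1}
$$

$$
l_i=\sum_j e^{Z_{ij}},\qquad f_{ij}=\frac{e^{Z_{ij}}}{l_i},\qquad v_i=\sum_j f_{ij}q_{ij},\qquad p_{ij}=f_{ij}(q_{ij}-v_i), \tag{2}
$$

$$
R=pA_2,\qquad g=A_1^\top R. \tag{3}
$$

The forward output is $O=fh$. If $\mathrm dO$ is the gradient of a loss with respect to $O$, then $g$ is its gradient with respect to $X$. We call the entries of $Z$ *scores*.

### 3.2 Summation Tree

Edges of a computational graph run from *parents* (operands) to *children* (results). Standard matrix multiplication forms an entry $\sum_{k=1}^d U_{ik}V_{kj}$ with a *summation tree*. Its leaves are the $d$ *product nodes* $U_{ik}V_{kj}$, each with a *left parent* $U_{ik}$ and a *right parent* $V_{kj}$. Its other nodes add up the leaves, and its root is the entry. The tree may have any shape, and different trees are disjoint.

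**Definition 3.2 (Score graph).** The graph $H$ consists of the input nodes for $A_1,X,A_2$, a *level-1* tree for each entry of $S=A_1X$, and a *level-2* tree for each entry of $Z=SA_2^\top$.

The graph $H$ has $nd^2+n^2d$ product nodes. A tree node other than a root has exactly one child in $H$, and that child is in the same tree.

As in [LLS+24, Appendix E], an algorithm using standard matrix multiplication forms the scores as $(A_1X)A_2^\top$ or as $A_1(XA_2^\top)$. Transposing and renaming the inputs exchanges the two, so we consider the first.

**Definition 3.3 (Standard algorithm).** A computational graph for $g$ is *standard* if it contains $H$, the nodes of $H$ have no further parents, and every score is an ancestor of an output.

The lower bound assumes nothing about the rest of the graph, which may have extra inputs such as $O$ and $l$. The upper bounds evaluate (1)–(3) as written, using standard products, running sums and scalar operations with at most two arguments.

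### 3.3 I/O Complexity

**Definition 3.4 (Red-blue pebble game, [HK81]).** A node holds at most one red pebble (a copy in cache) and at most one blue pebble (a copy in memory). At the start, the inputs are blue and there are no other pebbles. There are four moves.

- **Load:** add a red pebble to a blue node.
- **Store:** add a blue pebble to a red node.
- **Compute:** add a red pebble to a non-input node whose parents are all red.
- **Delete:** take away a pebble.

At most $M$ nodes may be red at once, and all outputs must be blue at the end. A node may be computed any number of times. Loads and stores are called *I/Os*. The *I/O complexity* of the backward pass is the least number of I/Os in a play on a standard graph.

In [LLS+24], a load or store replaces the old pebble. Our lower bound covers that version, because a replacement is one of our moves followed by a deletion. Our algorithms run in that version at no more than twice the cost, by writing each loaded word back instead of discarding it.

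## 4 Main Results

Theorem 1.1 follows from three statements, which are proved in the appendix.

### 4.1 Large Cache

**Theorem 4.1 (Large cache upper bound).** *If $M\ge 11d^2$, then $g$ can be computed with $O(n^2d^2/M+nd+d^2)$ I/Os.*

### 4.2 Small Cache

**Theorem 4.2 (Small cache upper bound).** *If $3\le M<11d^2$, then $g$ can be computed with $O((n^2d+nd^2)/\sqrt M+nd+d^2)$ I/Os, in time $O(n^2d+nd^2)$ and space $O(n^2+d^2)$.*

### 4.3 Lower Bound for Every Cache Size

**Theorem 4.3 (Lower bound).** *For all $n,d,M$, every play on a standard graph makes at least $\max\{F/9,\ nd+d^2\}$ I/Os.*

*Proof of Theorem 1.1.* If $M\ge11d^2$, then $b=M/d$. Otherwise $b=\Theta(\sqrt M)$. So Theorems 4.1 and 4.2 give $O(F+nd+d^2)$, and Theorem 4.3 matches this. Since $F=(nd+d^2)\cdot n/b$, the bound is $\Theta(F)$ exactly when $b=O(n)$. This means that $M=O(nd)$ and $M=O(n^2)$. ∎

## 5 Technical Overview

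**Upper Bound of Small Cache.** Here the target bound is $\Omega(n^2)$, so every intermediate matrix can go to memory. We tile each of the six products.

**Upper Bound of Large Cache.** Only $R$ is expensive. Its $i$-th row depends on $A_2$, $h$ and the $i$-th rows of $S$ and $\mathrm dO$. Three scans of $A_2$ and $h$ therefore produce $\Theta(M/d)$ rows of $R$.

**Lower Bound of Large Cache and Small Cache.** Consider a stretch of the execution with $M$ I/Os, and suppose that $w$ values belonging to query row $i$ enter or leave it. The row performs at most $3M$ multiplications, since each uses a different entry of $X$ or $A_2$. If $w<d$, the row cannot evaluate any inner product from start to finish, and this limits it to $w^2$ multiplications. The number of multiplications per value is thus $O(M/d)$ when $w\ge d$ and $O(\sqrt M)$ when $w<d$. These are the two terms of $b$.

## 6 Conclusion

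Each I/O pays, on average, for at most $9\max\{M/d,\sqrt M\}$ of the $n^2d+nd^2$ multiplications that form the scores. Tiling and streaming achieve this rate for the whole backward pass, up to a constant factor and the cost of reading the input. As in [LLS+24], the result concerns algorithms that form the scores by standard matrix multiplication.

# Appendix

**Roadmap.** Sections A and B prove the small and large cache upper bounds. Section C proves the lower bound. No outside result is used.

## A I/O Complexity Upper Bound for Small Cache

Any scalar operation can be done *directly* with three red pebbles and at most three I/Os: load the operands, compute, and store the result.

**Lemma A.1 (Tiling).** *For $M\ge3$, an $\alpha\times\beta$ matrix can be multiplied by a $\beta\times\gamma$ matrix with $O(\alpha\beta\gamma/\sqrt M+\alpha\beta+\beta\gamma+\alpha\gamma)$ I/Os.*

*Proof.* If $M<5$, do every operation directly. Otherwise cut each index range into intervals of length $t=\lfloor\sqrt{M/5}\rfloor$, the last possibly shorter. Accumulate each output tile in cache, loading the contributing pairs of input tiles one pair at a time. Three tiles and two scratch words occupy at most $3t^2+2\le M$ words. Each entry of the left factor is loaded $\lceil\gamma/t\rceil$ times, each entry of the right factor is loaded $\lceil\alpha/t\rceil$ times, and each output is stored once. ∎

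*Proof of Theorem 4.2.* Evaluate (1)–(3) in order. Use Lemma A.1 for the six matrix products, and do the $O(n^2)$ operations in (2) directly. The number of I/Os is

$$
O\Big(\frac{n^2d+nd^2}{\sqrt M}+n^2+nd+d^2\Big),
$$

and $n^2=O(n^2d/\sqrt M)$ because $M<11d^2$. The algorithm performs $O(n^2d+nd^2)$ operations and keeps a constant number of arrays, each of size at most $\max\{n^2,d^2\}$. ∎

## B I/O Complexity Upper Bound for Large Cache

*Proof of Theorem 4.1.* Since $\sqrt M\ge d$, Lemma A.1 computes $S$ and $h$, and later $g$ from $R$, with $O(nd+d^2)$ I/Os. It remains to compute $R$.

Let $r=\lfloor M/(11d)\rfloor\ge1$, and split the row indices into $\lceil n/r\rceil$ groups of size at most $r$. Load the rows of $S$ and $\mathrm dO$ for one group. A *scan* runs through $j=1,\dots,n$ and loads row $j$ of $A_2$ and of $h$. While these two rows are in cache, $Z_{ij}$ and $q_{ij}$ can be computed without I/O for each $i$ in the group. Make three scans, which accumulate, for all $i$ in the group,

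1. the sum $l_i=\sum_j e^{Z_{ij}}$;
2. the sum $v_i=\sum_j f_{ij}q_{ij}$, using $l_i$;
3. the row $R_{i,*}=\sum_j p_{ij}(A_2)_{j,*}$, using $l_i$ and $v_i$.

Store these rows of $R$, clear the cache and go to the next group.

The cache holds at most $r$ rows each of $S,\mathrm dO,R$, the corresponding $l_i$ and $v_i$, two streamed rows and four scratch words. That is at most $3rd+2r+2d+4\le11rd\le M$ words. The number of I/Os is at most

$$
3nd+6nd\lceil n/r\rceil=O(nd+n^2d^2/M).\qquad∎
$$

## C Lower Bound for Attention Backward Computation

### C.1 Basic Definitions

Take a play with $Q$ I/Os on a standard graph. Keep only its moves on $H$, and delete all red pebbles at the end. The result is a legal sequence of moves on $H$ that uses at most $Q$ I/Os, makes every score red at some time, and ends with no red pebbles. Fix a shortest sequence with these properties. It satisfies:

> $(\ast)$ Whenever a non-root tree node is computed, it is stored or its child is computed before its red pebble is deleted.

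Otherwise we could omit that computation and that deletion.

Cut the sequence into *segments* after every $M$-th I/O. For a given segment, a node is *active* if it is red at some moment of the segment, including the start and end. A set of nodes is active if it contains an active node. The *boundary* $B$ of the segment consists of the nodes that are loaded or stored in it, or are red at its start or end. Inputs cannot be computed, so every active input lies in $B$.

There are at most $Q/M$ cuts, each shared by two segments, and the whole sequence starts and ends with no red pebbles. Hence

$$
|B|\le3M\quad\text{for each segment},\qquad \sum_{\text{segments}}|B|\le Q+2M\cdot\frac QM=3Q. \tag{4}
$$

### C.2 Proof of Our Lower Bound

Fix a segment.

**Lemma C.1 (Trees that miss the boundary).** *If an active tree is disjoint from $B$, then all parents of its leaves are active.*

*Proof.* Let $u$ be an active node of the tree. As $u\notin B$, it is computed and then deleted within the segment, without being stored. So its parents are active. By $(\ast)$, so is its child, unless $u$ is the root. The tree is connected, so all its nodes and all their parents are active. ∎

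The *pieces* of row $i$ are the $d$ single nodes $(A_1)_{ik}$, the $d$ trees for the entries $S_{ik}$, and the $n$ trees for the entries $Z_{ij}$. All pieces of all rows are disjoint. Let $w_i$ be the number of boundary nodes in the pieces of row $i$. Let $N_i$ be the number of distinct product nodes in these pieces that are computed during the segment.

**Lemma C.2 (Row inequality).** *For every row $i$, we have $N_i\le3b\,w_i$.*

*Proof.* The product nodes of row $i$ have distinct right parents, and these are inputs (entries of $X$ or $A_2$). Active inputs lie in $B$, so $N_i\le|B|\le3M$. If $w_i\ge d$, this gives $N_i\le3(M/d)w_i\le3bw_i$.

Now let $w_i<d$. We check that every active piece of row $i$ meets $B$.

1. Active entries $(A_1)_{ik}$ are inputs, so they lie in $B$. As $w_i<d$, some $(A_1)_{ik}$ is inactive.
2. That entry is a parent of a leaf in every level-1 tree of the row. By Lemma C.1, each active level-1 tree of the row meets $B$. As $w_i<d$, one of these $d$ trees is inactive, and so is its root $S_{ik'}$.
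3. That root is a parent of a leaf in every level-2 tree of the row. By Lemma C.1, each active level-2 tree of the row meets $B$.

So the row has at most $w_i$ active pieces. A product node is determined by two pieces: its own tree and the piece containing its left parent. Both are active if the node is computed in the segment. Hence $N_i\le w_i^2$. Multiplying this by $N_i\le3M$ and taking square roots gives $N_i\le\sqrt{3M}\,w_i\le3bw_i$. ∎

*Proof of Theorem 4.3.* The first red pebble on a non-input node comes from a computation. Since every score becomes red, so does every ancestor of a score. Thus all $nd+d^2$ entries of $A_1$ and $X$ are loaded, which gives $Q\ge nd+d^2$. Likewise, every product node of $H$ is computed in some segment. By Lemma C.2 and (4),

$$
n^2d+nd^2\ \le\sum_{\text{segments}}\ \sum_{i=1}^n N_i\ \le\ 3b\sum_{\text{segments}}|B|\ \le\ 9bQ .
$$

Therefore $Q\ge F/9$. ∎
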